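\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\opnorm}[1]{\norm{#1}_{\mathrm{op}}}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1, #2}

\title{\textbf{On the Exact Subgaussian Constant of\\ Sign-Quantized Random Linear Maps}}
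\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be an $n\times n$ standard Gaussian matrix and $x$ an independent standard Gaussian vector. Zou and Vershynin bounded the expected subgaussian norm of $Y=\sgn(Wx)$, taken conditionally on $W$, by a constant. We show that this constant cannot be smaller than $\sqrt{8/3+16/\pi}\approx2.786$, and that this number is the limit of the norm as $n\to\infty$. We also find the limit for $N\times n$ matrices with i.i.d.\ standardized subgaussian entries when $N/n\to y\in(0,\infty)$. It depends only on $y$.

The optimal variance proxy of $Y$ is not universal. It converges to $1+\frac2\pi(y+2\sqrt y)$ if the entries are Gaussian or if $y\le15$. For $y\ge1400$, every sequence of $\pm1$ matrices stays above this value by a positive amount.
\end{abstract}

\section{Introduction: The Best Constant in Bombari's Question}

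Let $W$ be an $n\times n$ standard Gaussian matrix, let $x\sim\mathcal N(0,I_n)$ be independent of $W$, and put $Y=\sgn(Wx)$. In answer to a question of Bombari, Zou and Vershynin~\cite[Corollary~6]{ZV} proved that
\begin{equation}\label{eq:ZV}
\E\norm{Y}_{\psi_2\mid W}\le C.
\end{equation}
They cut $W$ into two well-conditioned blocks and treat each block by a smoothing argument that goes back to Barber and Kolar~\cite[Lemma~4.5]{BK}. We determine how far \eqref{eq:ZV} can be improved in high dimension. We work with $N\times n$ matrices with i.i.d.\ subgaussian entries of mean zero and variance one, where $N/n\to y\in(0,\infty)$.

\begin{itemize}
\item \textbf{The sharp lower bound (Theorem~\ref{thm:main}):}
No constant below $\sqrt{8/3+16/\pi}$ is admissible in \eqref{eq:ZV}, and every larger constant is admissible for large $n$. For general $y$ the norm tends to $\sqrt{8/3}\,\sigma_y$, where $\sigma_y^2=1+\frac2\pi(y+2\sqrt y)$ is the limit of the top eigenvalue of the covariance of $Y$.

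\item \textbf{The matching upper bound (Section~\ref{sec:upper}):}
Most of the work is to control large deviations in directions that depend on $W$. We show that the optimal variance proxy of $Y$ tends to $\sigma_y^2$ if the entries are Gaussian or if $y\le15$. For square matrices this limit is $1+6/\pi$. The proof combines Subag's method of many orthogonal replicas~\cite{Sub} with a sharp inequality for one Gaussian sign.

\item \textbf{An example of non-universality (Section~\ref{sec:application}):}
For every $\pm1$ matrix, the optimal variance proxy is at least $0.672\,N/n$. In the limit this exceeds $\sigma_y^2$ when $y\ge1400$. Thus it separates Rademacher matrices from Gaussian matrices, although the top covariance eigenvalue and the subgaussian norm do not.
\end{itemize}

\section{Main Result: The Exact Subgaussian Norm}

We use the normalization $\norm{\xi}_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$ of~\cite{Ver}, and
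$\norm{Y}_{\psi_2\mid W}=\sup_{\norm v_2=1}\norm{\inner vY}_{\psi_2}$ with $W$ held fixed.
A random variable $\xi$ has \emph{variance proxy} $s$ if $\E e^{t\xi}\le e^{st^2/2}$ for all $t\in\R$. Let $Z$ always denote an independent standard normal variable. A variance proxy $s$ gives
\begin{equation}\label{eq:square}
\E e^{\xi^2/t^2}=\E e^{\sqrt2Z\xi/t}\le(1-2s/t^2)^{-1/2},\qquad t^2>2s,
\end{equation}
with equality for $\xi\sim\mathcal N(0,s)$. The right side equals $2$ at $t^2=8s/3$.

\begin{definition}[Optimal variance proxy]
For a fixed $W\in\R^{N\times n}$, let $Y=\sgn(Wx)$ with $x\sim\mathcal N(0,I_n)$ and $\sgn0=0$. Define
\[
\Psi(v)=\log\E_x e^{\inner vY},\qquad V(W)=\sup_{v\ne0}\frac{2\Psi(v)}{\norm v_2^2}.
\]
\end{definition}

Expanding at $v=0$ shows that $V(W)\ge\opnorm{\Cov Y}$. In the \emph{i.i.d.\ model}, the entries of $W$ are independent copies of a fixed subgaussian variable with mean zero and variance one, and $n\to\infty$ with $N/n\to y\in(0,\infty)$. We write
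\[
c=\sqrt{2/\pi},\qquad r=1-c^2,\qquad K=(1+\sqrt y)^2,\qquad \sigma_y^2=r+c^2K.
\]
``With high probability'' means with probability tending to one, and $o(1)$ tends to zero in probability. Constants $C$ may depend on $y$ and on the law of the entries. Scalar functions act on vectors coordinatewise.

\begin{theorem}[Exact subgaussian norm]\label{thm:main}
In the i.i.d.\ model,
\[
\norm Y_{\psi_2\mid W}\longrightarrow\sqrt{8/3}\;\sigma_y
\]
in probability and in $L^1$. For square matrices the limit is $\sqrt{8/3+16/\pi}$.
\end{theorem}

For comparison, keeping track of constants in the proof of \eqref{eq:ZV} gives about $15.3$ for large $n$. One gets more from the Gaussian Brascamp--Lieb inequality, in the form of Chen, Dafnis and Paouris~\cite[Theorem~1(i)]{CDP}. If $X$ is centered Gaussian with unit variances and covariance $R\preceq pI$, then
\begin{equation}\label{eq:BL}
\log\E\exp\sum_if_i(X_i)\le\frac1p\sum_i\log\E e^{pf_i(Z)}
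\end{equation}
for all measurable $f_i$. Hence $V(W)\le\opnorm R$, where $R$ is the correlation matrix of $Wx$. For square matrices this gives the asymptotic bounds $4$ for $V(W)$ and $3.27$ for the norm. The true limits are about $2.91$ and $2.79$.

We prepare the proof with some standard facts. Let $w_i$ be the rows of $W$, let $\bar W$ have rows $w_i/\norm{w_i}_2$, and put $X=\bar Wx$ and $R=\bar W\bar W^\top$. Bernstein's inequality gives $\max_i|\norm{w_i}_2^2/n-1|=o(1)$. Moreover:
\begin{itemize}
\item[(R1)] Both $\opnorm W^2/n$ and $\opnorm R$ equal $K+o(1)$; see~\cite[Chapter~5]{BS}. With high probability, $\max_{i\ne j}|R_{ij}|\le C\sqrt{\log n/n}$.
\item[(R2)] For each $\eps>0$ there is $\delta>0$ such that, with high probability, every principal submatrix $R_S$ with $|S|\le\delta N$ satisfies $\opnorm{R_S-I}\le\eps$. This is the restricted isometry property of subgaussian matrices~\cite{Ver}.
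\item[(R3)] There are unit vectors $v=v(W)$ with $\inner v{Rv}=K+o(1)$ and $\norm v_\infty=o(1)$.
\end{itemize}
For (R3), the Marchenko--Pastur law~\cite[Chapter~3]{BS} puts a positive fraction of the eigenvalues of $R$ above $K-\eps$. A random unit vector in the span of their eigenvectors has coordinates $O_\eps(\sqrt{\log N/N})$ with high probability. Now let $\eps\to0$ slowly.

The arcsine formula $\E_x Y_iY_j=c^2\arcsin R_{ij}$ and (R1) give
\begin{equation}\label{eq:cov}
\opnorm{\Cov Y-rI-c^2R}\le CN\max_{i\ne j}|R_{ij}|^3=o(1),
\qquad\text{so}\qquad\opnorm{\Cov Y}=\sigma_y^2+o(1).
\end{equation}

We also need a smooth version of the sign. Given $\eps\in(0,1)$, choose a smooth odd $\phi:\R\to[-1,1]$ that equals $\sgn$ outside a short interval, and put $\zeta(t)=\phi(t)-t\,\E Z\phi(Z)$. If the interval is short enough, then
\begin{equation}\label{eq:smooth}
\sgn Z-\phi(Z)\quad\text{and}\quad\sgn Z-cZ-\zeta(Z)\quad\text{have variance proxy }\eps^2.
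\end{equation}
In particular $\E\zeta(Z)^2=r+O(\eps)$. The Hermite expansion of $\zeta$ has no terms of degree below three, so as in \eqref{eq:cov},
\begin{equation}\label{eq:covzeta}
\opnorm{\Cov\zeta(X)-\E\zeta(Z)^2\,I}=o(1).
\end{equation}
The next lemma says that a sum of the $\zeta(X_i)$ with small coefficients acts like an independent Gaussian variable.

\begin{lemma}[Decoupling]\label{lem:decouple}
Fix $\bar W$ with $\opnorm R\le K+1$. Let $F:\R^n\to\R$ be smooth and $L$-Lipschitz, with gradient in a fixed subspace of dimension $d$. Let $G=\inner b{\zeta(X)}$, where $\norm b_2\le L$. Then
\[
\Big|\log\E e^{F+G}-\log\E e^F-\tfrac12\Var G\Big|\le C_\eps\norm b_\infty L\,(L+\sqrt d),
\]
where $C_\eps$ depends only on $\zeta$ and $K$.
\end{lemma}

\begin{proof}
We use Stein's method. Since $\zeta$ is Lipschitz and centered, the equation $t\omega(t)-\omega'(t)=\zeta(t)$ has a bounded Lipschitz solution~\cite[Lemma~2.4]{CGS}. It satisfies $\E\omega(Z)=\E Z\zeta(Z)=0$. Put $U(x)=\bar W^\top(b_i\omega(X_i))_{i\le N}$. Then $\E U=0$ and $G=\inner xU-\operatorname{div}U$. Both $U$ and $\nabla G$ are bounded in norm by $C_\eps L$ and are $C_\eps\norm b_\infty$-Lipschitz.

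For $t\in[0,1]$, let $\E_t$ refer to the Gaussian measure tilted by $e^{F+tG}$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\frac{d}{dt}\log\E e^{F+tG}=\E_tG=\E_t\inner U{\nabla F}+t\,\E_t\inner U{\nabla G}.
\end{equation}
By the Gaussian logarithmic Sobolev inequality, the tilted measure has relative entropy at most $C_\eps L^2$. The Gaussian transportation inequality then gives $|\E_t f-\E f|\le C_\eps L\operatorname{Lip}(f)$ for every Lipschitz $f$; see~\cite{BLM} for both inequalities. Since $\E\inner U{\nabla G}=\Var G$, we get
\[
|\E_t\inner U{\nabla G}-\Var G|\le C_\eps\norm b_\infty L^2.
\]
Let $P$ be the orthogonal projection onto the given subspace. The Gaussian Poincar\'e inequality gives $\E\norm{PU}_2\le C_\eps\norm b_\infty\sqrt d$. Hence
\[
|\E_t\inner U{\nabla F}|\le L\,\E_t\norm{PU}_2\le C_\eps\norm b_\infty L(\sqrt d+L).
\]
Integrate \eqref{eq:ibp} over $[0,1]$.
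\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound we use two consequences of Theorem~\ref{thm:laplace}, which is proved in the next section:
\begin{equation}\label{eq:two}
V(W)\le1.1\,\sigma_y^2+o(1),\qquad
\sup_{0<\norm v_2\le j}\frac{2\Psi(v)}{\norm v_2^2}\le\sigma_y^2+o(1)\quad(j=1,2,\ldots).
\end{equation}
By the subsequence criterion for convergence in probability, in Steps 1 and 2 we may treat $W$ as a deterministic sequence along which all these $o(1)$ terms, and the earlier ones, tend to zero.

\medskip\noindent\emph{Step 1: The lower bound.}
Take $v$ from (R3) and fix $t\in\R$. Apply Lemma~\ref{lem:decouple} with $F=tc\inner vX$, $b=tv$ and $d=1$. Together with \eqref{eq:covzeta}, it shows that
\[
\log\E\exp\big(t\inner v{cX+\zeta(X)}\big)\longrightarrow\frac{t^2}2\big(c^2K+\E\zeta(Z)^2\big).
\]
So $\inner v{cX+\zeta(X)}$ is asymptotically normal with variance $\sigma_y^2+O(\eps)$. By \eqref{eq:BL} and \eqref{eq:smooth}, it is within $C\eps$ of $\inner vY$ in $L^2$. As $\eps$ is arbitrary, $\inner vY$ converges in law to $\mathcal N(0,\sigma_y^2)$. Fatou's lemma gives $\liminf\E e^{\inner vY^2/t^2}>2$ whenever $0<t^2<8\sigma_y^2/3$.

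\medskip\noindent\emph{Step 2: The upper bound.}
Take any sequence of unit vectors $v$ and fix $t^2>8\sigma_y^2/3$. Every subsequence has a further subsequence along which $\inner vY$ converges in law, say to $\xi$. By \eqref{eq:two}, $\xi$ has variance proxy $\sigma_y^2$. Since $8/3>2\cdot1.1$, the first bound in \eqref{eq:two} and \eqref{eq:square} make $e^{\inner vY^2/t^2}$ uniformly integrable. Thus
\[
\E e^{\inner vY^2/t^2}\longrightarrow\E e^{\xi^2/t^2}\le(1-2\sigma_y^2/t^2)^{-1/2}<2.
\]
This proves convergence in probability.

\medskip\noindent\emph{Step 3: Convergence in $L^1$.}
Outside an event of exponentially small probability, all rows are nonzero and $V(W)\le\opnorm R\le C$, so the norm is bounded by a constant. On that event the norm is at most $2\sqrt N$. The claim follows.
\end{proof}

\begin{remark}[The condition number]\label{rem:kappa}
The proof of~\cite[Theorem~2]{ZV} gives the variance proxy $\frac14\norm b_2^2(r+c^2\kappa)$ for a function with bounded differences $b$ of a Gaussian vector with condition number $\kappa$. This cannot be improved for any $\kappa$. Indeed, take $X_i=Z_i+\sqrt{(\kappa-1)/n}\,Z_0$ with independent standard normal $Z_0,\ldots,Z_n$. Conditioning on $Z_0$ shows that $n^{-1/2}\sum_i\sgn X_i$ converges in law to $\mathcal N(0,r+c^2\kappa)$. Our constant $\sigma_y^2$ is the same expression with $\kappa$ replaced by the limit of $\opnorm R$. Section~\ref{sec:application} shows that this replacement can fail for the variance proxy, even in the i.i.d.\ model.
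\end{remark}

\section{Upper Bounds: The Laplace Transform}\label{sec:upper}

Put
\[
a(u)=\E\sgn(u+Z),\qquad\beta=\sup_{u>0}\frac{a(u)^2}{\log(1+u^2)}.
\]
The function $a$ is odd, and $a'(u)=ce^{-u^2/2}$. The number $a(u)^2$ is the Gaussian measure of a centered square. Comparing with the centered disc of equal area gives P\'olya's inequality $a(u)^2\le1-e^{-c^2u^2}$. Differentiating in $u^2$ shows that $1-e^{-c^2u^2}$ is at most each of the two right sides below, so
\begin{equation}\label{eq:polya}
a(u)^2\le\log(1+c^2u^2),\qquad a(u)^2\le e^{-r}\log(1+u^2).
\end{equation}
Since $a(1)^2/\log2=0.6723\ldots$, we have
\begin{equation}\label{eq:beta}
c^2<0.672<\beta\le e^{-r}<1.1\,c^2.
\end{equation}

\begin{theorem}[Laplace transform bounds]\label{thm:laplace}
The following hold in the i.i.d.\ model.
\begin{enumerate}
\item[(i)] For every $\eps>0$ there is $\delta>0$ such that, with high probability, $\Psi(v)\le\frac12(\sigma_y^2+\eps)\norm v_2^2$ for all $v$ with $\norm v_2^2\le\delta N$.
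\item[(ii)] $V(W)\le r+\beta K+o(1)$.
\item[(iii)] If the entries are Gaussian or if $y\le15$, then $V(W)=\sigma_y^2+o(1)$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii), with \eqref{eq:beta}, give \eqref{eq:two}.

\begin{proof}[Proof of part (i)]
Fix $\eps\in(0,1)$ and the corresponding $\phi,\zeta$. We will choose $\eta\in(0,1)$ depending on $\eps$, and then $\delta$. Let $0<\norm v_2^2\le\delta N$.

\medskip\noindent\emph{Step 1: Splitting the coefficients.}
Put $J=\lceil\eps^{-2}\rceil$. By the pigeonhole principle there is $\tau=\eta^j\min(1,\norm v_2)$, with $0\le j<J$, such that the coordinates with $\eta\tau<|v_i|\le\tau$ form a vector of norm at most $\eps\norm v_2$. Let $b$ be the restriction of $v$ to $\{i:|v_i|\le\eta\tau\}$ and $h$ its restriction to $S=\{i:|v_i|>\tau\}$. Define
\[
F=c\inner bX+\inner h{\phi(X)},\qquad G=\inner b{\zeta(X)},\qquad D=\inner vY-F-G.
\]
By \eqref{eq:BL} and \eqref{eq:smooth}, $D$ has variance proxy $C\eps^2\norm v_2^2$. Since $F+G$ is centered, H\"older's inequality gives
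\begin{equation}\label{eq:holder}
\Psi\Big(\frac v{1+\eps}\Big)\le\frac{\log\E e^{F+G}+\eps\log\E e^{D/\eps}}{1+\eps}
\le\log\E e^{F+G}+C\eps\norm v_2^2.
\end{equation}

\medskip\noindent\emph{Step 2: Removing $G$.}
Lemma~\ref{lem:decouple} applies with $L=C_\eps\norm v_2$ and $d\le|S|+1\le2\norm v_2^2/\tau^2$. As $\norm b_\infty\le\eta\tau$ and $\tau\le1$, its error is at most $C_\eps\eta\norm v_2^2$. Choose $\eta\le\eps/C_\eps$. Then \eqref{eq:covzeta} gives
\begin{equation}\label{eq:removeG}
\log\E e^{F+G}\le\log\E e^F+\frac r2\norm b_2^2+C\eps\norm v_2^2.
\end{equation}

\medskip\noindent\emph{Step 3: The large coefficients.}
For large $n$ we have $|S|\le\eta^{-2J}\delta N$. By (R2) we can choose $\delta$ so that $\opnorm{R_S-I}\le\eps$. A Gaussian shift gives
\[
\log\E e^F=\frac{c^2}2\inner b{Rb}+\log\E\exp\inner h{\phi(X+cRb)}.
\]
The function $t\mapsto\E\phi(Z+t)$ vanishes at zero, and its derivative $\E Z\phi(Z+t)$ is at most $c$ in absolute value. Choose $\tilde h_i=\pm h_i$ so that $\tilde h_i(Rb)_i\ge0$. Apply \eqref{eq:BL} on $S$ with $p=1+\eps$, and then Hoeffding's lemma. We obtain
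\begin{align*}
\log\E e^F&\le\frac{c^2}2\big(\inner b{Rb}+2\inner{\tilde h}{Rb}\big)+\frac{1+\eps}2\norm h_2^2\\
&=\frac{c^2}2\big(\inner{b+\tilde h}{R(b+\tilde h)}-\inner{\tilde h}{R\tilde h}\big)+\frac{1+\eps}2\norm h_2^2
\le\frac{c^2}2\opnorm R\norm v_2^2+\Big(\frac r2+\eps\Big)\norm h_2^2.
\end{align*}
With \eqref{eq:holder} and \eqref{eq:removeG}, this gives $\Psi(v/(1+\eps))\le(\frac12\sigma_y^2+C\eps)\norm v_2^2$, where $C$ does not depend on $\eps$. Rescaling $v$ and adjusting $\eps$ and $\delta$ proves (i).
\end{proof}

When $\norm v_2^2$ is of order $N$, the nonlinearity of $a$ matters. We need two lemmas. The first concerns a single sign with its linear part removed in the best way.

\begin{lemma}[One Gaussian sign]\label{lem:scalar}
For all $v,u\in\R$,
\[
\Lambda(v,u)\coloneqq\min_{\lambda\in\R}\log\E e^{v\sgn(u+Z)-\lambda Z}\le|v\,a(u)|+\frac r2v^2.
\]
\end{lemma}

\begin{proof}
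Put $\theta=\tanh v$ and $g(\mu)=\log(1+\theta a(\mu))$. The expression to be minimized equals
\[
\log\cosh v+g(u-\lambda)+\lambda^2/2.
\]
Thus $\Lambda(-v,-u)=\Lambda(v,u)$, and $\Lambda$ is nondecreasing in $u$ for $v\ge0$. We may therefore assume $v,u\ge0$. We show that $\Delta=va(u)+rv^2/2-\Lambda$ is nonnegative.

\medskip\noindent\emph{Step 1: Derivatives.}
The second derivative in $\lambda$ is $1+g''$, which is a variance and so is positive. Hence the minimizer $\lambda$ is unique and smooth in $(v,u)$. With $\mu=u-\lambda$, it satisfies $\lambda=g'(\mu)\ge0$. Since $u=\mu+g'(\mu)$ increases with $\mu$, we have $\mu\ge0$ exactly when $u\ge c\theta$. Put
\[
s=\frac{\theta+a(\mu)}{1+\theta a(\mu)},\qquad Q=1-s^2,\qquad T=1-a(\mu)^2,\qquad k=\frac T{a'(\mu)}.
\]
Then $\lambda=(s-a(\mu))/k$ and $g''(\mu)=-\lambda u$. As a function of $(v,\mu)$, $s$ has partial derivatives $Q$ and $Q/k$. Implicit differentiation gives
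\begin{equation}\label{eq:derivs}
\partial_u\Lambda=\lambda,\qquad\partial_v\Lambda=s,\qquad
\partial_v^2\Lambda=Q-\frac{Q^2}{k^2(1-\lambda u)},\qquad 0\le\lambda u<1.
\end{equation}

\medskip\noindent\emph{Step 2: The region $\mu\ge0$.}
The function $g$ is concave on $[0,\infty)$ and $g(0)=0$. So $g(\mu)\ge\mu\lambda$ and $\lambda\le c\theta$. Comparing power series, we get
\[
v=\theta\sum_{j\ge0}\frac{\theta^{2j}}{2j+1}\ge\theta e^{\theta^2/3}\ge\theta e^{\theta^2/\pi}\ge\theta e^{\lambda^2/2}.
\]
Therefore
\[
\lambda=\theta a'(\mu)e^{-g(\mu)}\le v\,a'(\mu)e^{-\mu\lambda-\lambda^2/2}=v\,a'(u),
\]
that is, $\partial_u\Delta\ge0$. On the boundary curve $u=c\theta$ we have $s=\theta$. The bound $a(u)\ge c(u-u^3/6)$ gives
\[
\partial_v\Delta=a(c\theta)+rv-\theta\ge(r/3-c^4/6)\theta^3\ge0
\]
there. Since $\Delta(0,0)=0$, it follows that $\Delta\ge0$ on this curve, and then in the whole region.

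\medskip\noindent\emph{Step 3: Two facts about $k$.}
On $[0,\infty)$ the function $a^2+a'^2$ has derivative $2a'(a-\mu a')\ge0$, and it increases from $c^2$ to $1$. Thus, for every $\mu$,
\begin{equation}\label{eq:T}
0<T-T^2/k^2\le r.
\end{equation}
Next, integrating the bivariate normal density over the correlation gives the classical formula
\[
T=c^2\int_0^1e^{-\mu^2/(1+t)}\frac{dt}{\sqrt{1-t^2}}.
\]
After division by $a'(\mu)$, it shows that $k$ decreases in $|\mu|$. Since $k'=\mu k-2a$, we get $|\mu|k\le2|a(\mu)|$.

\medskip\noindent\emph{Step 4: The region $\mu\le0$.}
Each point of this region is reached from the boundary curve by increasing $v$. By Step 2, it suffices to prove $\partial_v^2\Lambda\le r$. Put $A=|a(\mu)|$. Then $\lambda=(s+A)/k\ge0$, and $u=\lambda-|\mu|\ge(s-A)/k$.

Suppose $s\ge A$. Then $k^2\lambda u\ge s^2-A^2=T-Q\ge0$. Since $k^2>T$, \eqref{eq:derivs} and \eqref{eq:T} give
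\[
\partial_v^2\Lambda\le\frac{Q(k^2-T)}{k^2-T+Q}\le\frac{T(k^2-T)}{k^2}\le r.
\]

Otherwise $|s|\le A$, so $Q\ge T$. We use $\partial_v^2\Lambda\le Q-Q^2/k^2\le k^2/4$, which suffices if $k^2\le4r$. The set of $\mu$ with $k^2>4r$ is an interval around zero. On it $T\ne k^2/2$ by \eqref{eq:T}, and at zero $T=1>\pi/4=k^2/2$. So $T>k^2/2$ throughout that interval. The function $t-t^2/k^2$ decreases for $t\ge k^2/2$, and therefore $Q-Q^2/k^2\le T-T^2/k^2\le r$.
\end{proof}

The second lemma is the only place where Gaussian entries are treated differently from others. Define
\[
\Gamma(W)=\sup_{p\in\R^n\setminus\{0\}}\frac{\norm{a(Wp)}_2^2}{n\log(1+\norm p_2^2)}.
\]

\begin{lemma}[The effect of a shift]\label{lem:gamma}
In the i.i.d.\ model, $\Gamma(W)\le\beta K+o(1)$. If the entries are Gaussian or if $y\le15$, then $\Gamma(W)\le c^2K+o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: General entries.}
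If $\alpha\opnorm W^2\ge N$, concavity of the logarithm gives
\[
\sum_i\log(1+\alpha\inner{w_i}p^2)\le N\log\Big(1+\frac{\alpha\opnorm W^2}N\norm p_2^2\Big)\le\alpha\opnorm W^2\log(1+\norm p_2^2).
\]
Here $\opnorm W^2/N\to(1+y^{-1/2})^2>1$. Taking $\alpha=1$ proves the first claim. For $y\le15$ this limit exceeds $\pi/2$, so we may take $\alpha=c^2$ and use \eqref{eq:polya}.

\medskip\noindent\emph{Step 2: Projections of Gaussian rows.}
Let $W$ be Gaussian and $y>15$. Fix $d$ with $y^{-1/2}<d\le0.27$. With high probability, for every unit vector $e$, the empirical law of the coordinates of $We$ is within distance $d$ of $\mathcal N(0,1)$ in the quadratic Wasserstein metric. This is due to Montanari and Zhou~\cite{MZ}, and we recall the argument.

Let $\mathcal B\subset\R^N$ be the closed set of vectors whose empirical law is at distance at least $d$. Let $g\in\R^N$ and $h\in\R^n$ be independent standard Gaussian vectors. Apply Gordon's min-max inequality~\cite{Gor} to
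\[
\inner b{We-z}+Z\qquad\text{and}\qquad\inner b{g-z}+\inner he,
\]
with the minimum over unit $e$ and $z\in\mathcal B$, and the maximum over unit $b$. It gives
\[
\PP\{We\in\mathcal B\text{ for some unit }e\}\le2\,\PP\{\dist(g,\mathcal B)\le\norm h_2\}.
\]
The right side tends to zero, because $\dist(g,\mathcal B)\ge(d-o(1))\sqrt N$ and $\norm h_2=(y^{-1/2}+o(1))\sqrt N$.

\medskip\noindent\emph{Step 3: A one-variable estimate.}
Put $t=\norm p_2$, $L=\log(1+t^2)$ and $A=\arcsin(1-e^{-L})$. The arcsine formula gives $\E a(tZ)^2=c^2A$. Since $a$ is $c$-Lipschitz, Step 2 yields
\begin{equation}\label{eq:wass}
N^{-1}\norm{a(Wp)}_2^2\le c^2(\sqrt A+dt)^2\le c^2(1+d)(A+dt^2).
\end{equation}
Consider $f(L)=L-A-0.27(e^L-1-L)$. Its derivative is $1-(1+2t^2)^{-1/2}-0.27t^2$, which is concave in $t^2$ and vanishes at zero. So $f$ first increases and then decreases. Also $f(0)=0$ and $f(\pi/2)>0.65-0.61>0$. Thus $f\ge0$ on $[0,\pi/2]$, which gives $A+dt^2\le(1+d)L$ there.

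For $L\le\pi/2$, the left side of \eqref{eq:wass} is therefore at most $c^2(1+d)^2L$. For $L\ge\pi/2$ the same bound follows from $|a|\le1$. Let $d\downarrow y^{-1/2}$ and use $y(1+y^{-1/2})^2=K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}, parts (ii) and (iii)]
Fix $\eps\in(0,1)$. We first show that, with high probability,
\begin{equation}\label{eq:tap}
\Psi(v)\le\tfrac12\big(r+\Gamma(W)\big)\norm v_2^2+6\eps N\qquad\text{for all }v\in[-1,1]^N.
\end{equation}
Following Subag~\cite{Sub}, we integrate over many nearly orthogonal points at once. This makes the cost of a union bound over $v$ negligible.

\medskip\noindent\emph{Step 1: A finite family of test functions.}
Consider the functions
\[
f(t)=v'\sgn(u'+t)-\lambda_ft-\Lambda(v',u'),
\]
where $\lambda_f$ is the minimizer in $\Lambda(v',u')$. They satisfy $\E e^{f(Z)}=1$. There is a finite family $\mathcal F$ of them, depending only on $\eps$, such that for all $v_0\in[-1,1]$ and $u_0\in\R$ some $f\in\mathcal F$ satisfies
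\begin{equation}\label{eq:family}
v_0\sgn(u_0+t)\le f(t)+\lambda_ft+|v_0\,a(u_0)|+\frac r2v_0^2+\eps\qquad\text{for all }t.
\end{equation}
Indeed, if $|a(u_0)|\ge1-\eps$, take $v'=0$, so that $f=0$ and $\lambda_f=0$. The remaining pairs form a bounded set. Round $(v_0,u_0)$ to a point $(v',u')$ of a fine grid, with $v_0(u'-u_0)\ge0$. Then $v_0\sgn(u_0+t)\le v'\sgn(u'+t)+|v_0-v'|$, and Lemma~\ref{lem:scalar} gives \eqref{eq:family}.

\medskip\noindent\emph{Step 2: The event for $W$.}
Fix an integer $q\ge1$ with $|\mathcal F|\le e^{\eps q}$. Let $\Omega$ be the set of tuples $(z^1,\ldots,z^q)$ of vectors in $\R^n$ such that
\[
|\inner{z^j}{z^l}-\mathbf 1_{j=l}|\le n^{-1/8},\qquad\norm{z^j}_\infty\le n^{-1/8}\qquad(j,l\le q).
\]
Along any sequence of such tuples, $(\inner{w_1}{z^j})_{j\le q}$ converges in law to $\mathcal N(0,I_q)$, by Lindeberg's theorem. These vectors are uniformly subgaussian. Each $f\in\mathcal F$ has at most linear growth and at most one discontinuity. Hence, for large $n$,
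\[
\E\exp\sum_{j\le q}f(\inner{w_1}{z^j})\le e^{\eps q}
\]
uniformly over $\Omega$ and $\mathcal F$. Now use independence of the rows, Markov's inequality and a union bound over $\mathcal F^N$. With probability at least $1-e^{-\eps qN}$,
\begin{equation}\label{eq:event}
\int_\Omega\exp\sum_{j\le q}\sum_{i\le N}f_i(\inner{w_i}{z^j})\,dz^1\cdots dz^q\le e^{3\eps qN}\vol(\Omega)
\qquad\text{for all }f_1,\ldots,f_N\in\mathcal F.
\end{equation}
Fix $W$ satisfying \eqref{eq:event} and $\opnorm W\le C\sqrt n$, and fix $v\in[-1,1]^N$. The estimates in Steps 3 and 4 are uniform in these choices.

\medskip\noindent\emph{Step 3: A tilt with small fluctuations.}
Let $B$ be the Euclidean unit ball. Signs depend only on the direction of $x$, so
\[
e^{\inner v{\sgn(Wx)}-\Psi(v)}/\vol(B)
\]
is the density of a probability measure $\nu$ on $B$. Put $H(h)=\log\E_\nu e^{\inner hx}$, and let $h$ maximize $H(h)-\norm h_2^2/(2\sqrt n)$. Let $\tilde\nu$ be $\nu$ tilted by $e^{\inner hx}$, and let $m$ be its mean. Then $m=\nabla H(h)=h/\sqrt n$. Hence $\norm h_2\le\sqrt n$ and $d\tilde\nu/d\nu\le e^{2\sqrt n}$. By maximality, for every $b\in\R^n$,
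\[
\log\E_{\tilde\nu}e^{\inner b{x-m}}=H(h+b)-H(h)-\inner bm\le\frac{\norm b_2^2}{2\sqrt n}.
\]
Consequently
\begin{equation}\label{eq:tail}
\tilde\nu\big\{|\inner b{x-m}|>n^{-1/5}\norm b_2\big\}\le2\exp(-n^{1/10}/2).
\end{equation}

Put $\rho^2=1-\norm m_2^2$. The radius of $x$ has the same law under $\nu$ as under the uniform measure on $B$. So
\[
\tilde\nu\{\norm x_2^2<1-n^{-1/5}\}\le e^{2\sqrt n}(1-n^{-1/5})^{n/2}\to0.
\]
With \eqref{eq:tail} for $b=m$, this shows that
\begin{equation}\label{eq:radius}
\big|\norm{x-m}_2^2-\rho^2\big|\le3n^{-1/5}
\end{equation}
with $\tilde\nu$-probability tending to one. Since $\Psi\ge0$, the density of $\tilde\nu$ is at most $e^{N+2\sqrt n}/\vol(B)$. Thus $\frac12\le e^{N+2\sqrt n}(\rho^2+3n^{-1/5})^{n/2}$, and $\rho\ge e^{-y}/2$ for large $n$.

\medskip\noindent\emph{Step 4: Sampling replicas.}
Put $p=m/\rho$, $u=Wp$ and $z=(x-m)/\rho$. Then
\[
\sgn(Wx)=\sgn(u+Wz),\qquad\rho^{-2}=1+\norm p_2^2.
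\]
Choose $f_i\in\mathcal F$ for the pair $(v_i,u_i)$ as in \eqref{eq:family}, and put $\lambda=(\lambda_{f_i})_{i\le N}$. Then $\norm{W^\top\lambda}_2\le C_\eps n$.

Draw $q$ independent copies $z^1,\ldots,z^q$ of $z$ under $\tilde\nu$. Apply \eqref{eq:tail} to the coordinate vectors, to $W^\top\lambda$ and, conditionally, to the other copies. Together with \eqref{eq:radius}, this shows that with probability at least $1/2$ the tuple lies in $\Omega$ and $|\inner\lambda{Wz^j}|\le\eps N$ for all $j$. At points where the latter bound holds, \eqref{eq:family} shows that the density of $z$ is at most
\[
\frac{e^M}{\vol(B)}\exp\sum_if_i(\inner{w_i}z),
\]
where
\[
M=n\log\rho+2\sqrt n-\Psi(v)+\norm v_2\norm{a(u)}_2+\frac r2\norm v_2^2+2\eps N.
\]
Integrate the product of these bounds, using \eqref{eq:event} and $\vol(\Omega)\le(1+n^{-1/8})^{qn/2}\vol(B)^q$. We get
\[
\tfrac12\le\exp\big(q(M+3\eps N+n^{7/8})\big).
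\]
For large $n$ this means that
\[
\Psi(v)\le\frac r2\norm v_2^2+\norm v_2\norm{a(Wp)}_2-\frac n2\log(1+\norm p_2^2)+6\eps N.
\]
By the definition of $\Gamma$, the two middle terms add up to at most $\frac12\Gamma(W)\norm v_2^2$. This proves \eqref{eq:tap}.

\medskip\noindent\emph{Step 5: Joining the two ranges.}
Fix $s>r+\beta K$ in case (ii), and $s>\sigma_y^2$ in case (iii). In both cases $s>\sigma_y^2>1$, and $r+\Gamma(W)\le s$ with high probability by Lemma~\ref{lem:gamma}. The function $\Psi(v)-\frac s2\norm v_2^2$ attains its maximum over $\R^N$ at a point where $sv=\nabla\Psi(v)\in[-1,1]^N$. So \eqref{eq:tap} gives
\[
\Psi(v)\le\frac s2\norm v_2^2+6\eps N\qquad\text{for all }v\in\R^N.
\]
By part (i), there is $\delta>0$, depending on $s$ but not on $\eps$, such that the error term can be dropped for $\norm v_2^2\le\delta N$. Hence $V(W)\le s+12\eps/\delta$ with high probability. Let $\eps\to0$ and then decrease $s$. The lower bound in (iii) follows from \eqref{eq:cov}.
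\end{proof}

\begin{remark}[Related work on spin glasses]
The quantity $\Psi(v)$ is the free energy of a spherical perceptron, and the last display of Step 4 is a bound of Thouless--Anderson--Palmer type. Bounds of this type were proved for spin glasses by Subag~\cite{Sub} and Belius~\cite{Bel}, and for linear regression by Qiu and Sen~\cite{QS}. Step 3 serves the same purpose as Eldan's decomposition of a measure into pieces of small covariance~\cite{Eld}. A variational formula for the perceptron with a fixed bounded continuous potential is given in~\cite{OAI}. In our setting the potentials $v_i\sgn(\cdot)$ are chosen after $W$ is seen, so the bound has to be uniform in them.
\end{remark}

\section{Application: Sign Matrices versus Gaussian Matrices}\label{sec:application}

We now show that the hypothesis of Theorem~\ref{thm:laplace}(iii) cannot be dropped. The following lower bounds are deterministic and hold in every dimension.

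\begin{theorem}[Lower bounds for fixed matrices]\label{thm:lower}
Let $W\in\R^{N\times n}$ have nonzero rows. Then $V(W)\ge r+c^2N/n$. If all entries of $W$ are $\pm1$, then
\[
V(W)\ge\beta\,\frac Nn>0.672\,\frac Nn.
\]
\end{theorem}

\begin{proof}
The first claim follows from the trace argument behind the Welch bound. The matrix $R$ has trace $N$ and rank at most $n$, so $\tr R^2\ge N^2/n$. Since $t\arcsin t\ge t^2$,
\[
N\opnorm{\Cov Y}\ge\tr(R\Cov Y)\ge N+c^2(\tr R^2-N)\ge rN+c^2N^2/n.
\]

For the second claim, we shift the Gaussian measure along the first coordinate and shrink it in all directions. Fix $u>0$ and put
\[
\nu=\mathcal N\big(u\rho\sqrt n\,e_1,\ \rho^2I_n\big),\qquad\rho^2=\frac1{1+u^2}.
\]
The relative entropy of $\nu$ with respect to $\mathcal N(0,I_n)$ is
\[
\frac n2\big(u^2\rho^2+\rho^2-1-\log\rho^2\big)=\frac n2\log(1+u^2).
\]
Every row has norm $\sqrt n$, so $\E_\nu Y_i=a(u)W_{i1}$. The Gibbs variational inequality with $v=tWe_1$ gives
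\[
\frac12V(W)Nt^2\ge\Psi(v)\ge Nt\,a(u)-\frac n2\log(1+u^2).
\]
Take $t=a(u)/V(W)$. This yields $V(W)\ge\frac Nn\,a(u)^2/\log(1+u^2)$, and it remains to optimize over $u$.
\end{proof}

\begin{corollary}[Non-universality]\label{cor:nonuniversal}
Let $N/n\to y\ge1400$. For Gaussian and for Rademacher matrices alike, $\opnorm{\Cov Y}\to\sigma_y^2$ and $\norm Y_{\psi_2\mid W}\to\sqrt{8/3}\,\sigma_y$ in probability. For Gaussian matrices $V(W)\to\sigma_y^2$ in probability. For Rademacher matrices,
\[
\beta y-o(1)\le V(W)\le r+\beta(1+\sqrt y)^2+o(1),\qquad\text{and}\qquad\beta y>\sigma_y^2.
\]
\end{corollary}

\begin{proof}
Combine \eqref{eq:cov} with Theorems~\ref{thm:main}, \ref{thm:laplace} and~\ref{thm:lower}. The function $0.672y-\sigma_y^2$ exceeds $0.8$ at $y=1400$ and increases from there on.
\end{proof}

\begin{remark}[Very tall matrices]
Let $n\to\infty$ and then $y\to\infty$. The results above identify the smallest possible value of $V(W)/y$ in two classes. Among all matrices with nonzero rows it is $2/\pi$, attained by Gaussian matrices. Among $\pm1$ matrices it is $\beta$, attained by Rademacher matrices. By Theorem~\ref{thm:laplace}(ii), $\beta$ is also the largest value in the i.i.d.\ model.
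\end{remark}

\begin{remark}[What remains open]
Theorem~\ref{thm:main} is asymptotic. We do not claim that \eqref{eq:ZV} holds with $C=\sqrt{8/3+16/\pi}$ for each finite $n$. For Rademacher matrices, we have not determined whether $V(W)$ converges for $y>15$, or where between $15$ and $1400$ it first separates from $\sigma_y^2$.
\end{remark}

\begin{thebibliography}{BLM13}

\bibitem[BS10]{BS} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2nd edition, 2010.

\bibitem[BK18]{BK} R.~F. Barber and M.~Kolar. ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.}, 46(6B):3422--3450, 2018.

\bibitem[Bel22]{Bel} D.~Belius. High temperature TAP upper bound for the free energy of mean field spin glasses. arXiv:2204.00681, 2022.

\bibitem[BLM13]{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

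\bibitem[CGS11]{CGS} L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[CDP15]{CDP} W.-K. Chen, N.~Dafnis, and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280:643--689, 2015. arXiv:1306.2410.

\bibitem[Eld20]{Eld} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176:737--755, 2020.

\bibitem[Gor85]{Gor} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.

\bibitem[MZ22]{MZ} A.~Montanari and K.~Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.

\bibitem[Ope26]{OAI} OpenAI. The free energy of the spherical random perceptron. Preprint, \url{https://github.com/openai/math}, 2026.

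\bibitem[QS22]{QS} J.~Qiu and S.~Sen. The TAP free energy for high-dimensional linear regression. arXiv:2203.07539, 2022.

\bibitem[Sub18]{Sub} E.~Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.

\bibitem[Ver26]{Ver} R.~Vershynin. \emph{High-Dimensional Probability: An Introduction with Applications in Data Science}. Cambridge University Press, 2nd edition, 2026.

\bibitem[ZV26]{ZV} G.~Zou and R.~Vershynin. On the subgaussianity of quantized linear maps: an AI-assisted note. arXiv:2605.27563, 2026.

\end{thebibliography}

\end{document}
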